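# Exact minimax errors for computing gradients of functions with non-independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient of a function with non-independent variables is $G^{-1}\nabla f$, where $G$ is the tensor metric induced by the dependence. For 2-smooth functions of $d$ variables, Lamboni bounded the mean squared error of an estimator using $n$ evaluations by $\mathcal O(d^2/n)$. We determine how small the error can be on the same class, among all estimators, including adaptive and nonlinear ones. With exact evaluations, we obtain the optimal trade-off between bias and variance for every metric, which gains at least a factor $3d$ over the earlier bound. With noise of standard deviation $\tau$, we obtain the exact minimax constant in high dimensions: for independent variables and smoothness constant $M_2$, the error is $(4+o(1))M_2\tau d/\sqrt n$. This formula extends to a family of dependent inputs. For an arbitrary metric, we give the order of the error with universal constants.

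*Keywords:* Dependent variables, Gradients, Minimax constants, Adaptive designs, Tensor metric

**AMS**: 62C20, 62G05, 65D25, 65C05.

## 1. Introduction

When the inputs of a model are correlated or constrained, moving one of them moves the others. The dependent gradient of [2] accounts for this through a tensor metric $G$, and equals $G^{-1}\nabla f$. For many simulators it must be computed from model runs alone, so the accuracy available for a given number of runs is a basic question.

Randomized differences are the usual tool. They may rely on kernels and spherical perturbations ([4, 5]), orthogonal frames ([6]) or spherical designs ([7]). For dependent gradients, Lamboni [1, Theorem 2] uses independent symmetric perturbations. With uniform perturbations, a common bandwidth and $n=2N$ evaluations, his bound on the mean squared error (MSE) is

$$\frac{6d\,M_1^2\operatorname{tr}(G^{-2})}{n}\tag{1}$$

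plus a term that vanishes with the bandwidth. Here $M_1$ is the Lipschitz constant of $f$. No lower bound is given in [1], which asks whether rates that are linear in $d$, or free of $d$, are possible. A sequel [3] announces smaller dimension factors using $\ell_p$-spherical perturbations.

When evaluations are noisy, the bandwidth cannot be sent to zero. Lower bounds for gradient estimation in this setting appear in [8, 9]. Sharp powers of the dimension were recently found for derivative-free optimization ([10, 11]), and sharp orders for a weighted gradient error in [12]. Among all estimators, these results identify the risk at best up to a constant factor.

This paper works on the class of functions of [1, Theorem 2] and provides

- the exact optimal replacement of (1), for every metric and every weighting of bias against variance (Theorem 1);
- the condition on $G$ under which a dimension-free rate holds (Corollary 1);
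- the exact high-dimensional minimax constant under noise, over all adaptive estimators (Theorem 2);
- non-asymptotic upper and lower bounds under noise for every metric (Theorem 3).

Section 2 fixes the setting. Section 3 states the results and relates them to other works. Section 4 applies them to Gaussian inputs, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

We take the point of interest as the origin and write $\|\cdot\|$ for the Euclidean norm. The target is

$$grad(f):=G^{-1}\nabla f(0),$$

where $G^{-1}$ is the Moore–Penrose inverse of the known tensor metric at that point. We only use that it is symmetric and positive semidefinite. Let $d_0\ge1$ be its rank, $a_1\ge a_2\ge\cdots$ its eigenvalues, and $e_1,\dots,e_d$ orthonormal eigenvectors. Set $a_i=0$ for all $i>d_0$.

For $M_1,M_2>0$, let $\mathcal H_1$ be the set of $M_1$-Lipschitz functions on $\mathbb R^d$. Let $\mathcal H_2$ be the set of differentiable functions satisfying

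$$|f(y)-f(z)-\langle\nabla f(z),y-z\rangle|\le M_2\|y-z\|^2,\qquad y,z\in\mathbb R^d.$$

This says that $M_2\|\cdot\|^2\pm f$ are both convex. By mollification, it is equivalent to $\nabla f$ being $2M_2$-Lipschitz.

Assumption (A1): an evaluation at $y_t$ returns $Y_t=f(y_t)+\tau\varepsilon_t$, where $\tau\ge0$ and the $\varepsilon_t$ are independent standard Gaussian variables.

The setting of [1] is $\tau=0$. An *estimator* chooses $y_1,\dots,y_n$ one after another and then outputs a vector $\widehat g$. Each choice is a measurable function of the earlier answers and of independent internal randomness. The minimax MSE is

$$\mathfrak R_n:=\inf_{\widehat g}\ \sup_{f\in\mathcal H_1\cap\mathcal H_2}\mathbb E\|\widehat g-grad(f)\|^2 .$$

It is nondecreasing in $\tau$, since an estimator can add noise itself. Throughout, $x_+=\max(x,0)$ and $\bar y=y/\|y\|$, with $\bar 0=0$. The letters $c,C$ denote positive universal constants.

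## 3. Main results

### 3.1. Optimal estimators based on exact evaluations

Both the bias and the MSE are of interest in [1]. To treat them together, define for $\lambda\ge1$

$$\mathcal E_\lambda(\widehat g,f):=\mathbb E\|\widehat g-\mathbb E\widehat g\|^2+\lambda\|\mathbb E\widehat g-grad(f)\|^2 .$$

Thus $\mathcal E_1$ is the MSE, and a large $\lambda$ forces a small bias. If $n>d_0$, forward differences make this error arbitrarily small, so suppose $2\le n\le d_0$. Let $v_\lambda$ be the unique positive solution of

$$\sum_{i=1}^{d}p_i(v)=n-1,\qquad p_i(v):=\frac{(a_i^2-v/\lambda)_+}{v+(a_i^2-v/\lambda)_+},\tag{2}$$

and put $p_i=p_i(v_\lambda)$.

Draw a set $S$ of $n-1$ indices with $\mathbb P(i\in S)=p_i$ by systematic sampling ([13]). That is, split $[0,n-1)$ into intervals of lengths $p_i$, and keep those meeting $U+\mathbb Z$ for $U$ uniform on $[0,1)$. Define

$$\widehat g_\lambda:=\sum_{i\in S}k_i\,\frac{f(he_i)-f(0)}{h}\,e_i,\qquad k_i:=a_i+\Big(1-\frac1\lambda\Big)\frac{v_\lambda}{a_i}.\tag{3}$$

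**Theorem 1.** *Let $\tau=0$, $2\le n\le d_0$ and $\lambda\ge1$.*

*(i) For every $f\in\mathcal H_2$ and $h>0$,*

$$\mathcal E_\lambda(\widehat g_\lambda,f)^{1/2}\le\sqrt{v_\lambda}\,\|\nabla f(0)\|+2a_1\sqrt{\lambda d}\,M_2h .$$

*(ii) Suppose an estimator with $n$ evaluations satisfies $\mathcal E_\lambda(\widehat g,f)\le v\|\nabla f(0)\|^2+K$ for some finite $K$ and all affine $f$. Then $v\ge v_\lambda$.*

*Proof.* See Appendix A. □

Since $p_i\le a_i^2/v_\lambda$, Equation (2) gives $v_\lambda\le\operatorname{tr}(G^{-2})/(n-1)$. The leading term $M_1^2v_\lambda$ is therefore smaller than (1) by a factor of at least $3d$, however heavily the bias is penalized. The next result answers the question of [1] about dimension-free rates.

**Corollary 1.** *Let $\tau=0$. For all $n\ge1$ and $1\le m\le d_0$,*

$$M_1^2a_m^2\Big(1-\frac{n-1}{m}\Big)\le\mathfrak R_n\le M_1^2a_n^2 .\tag{4}$$

*Consequently,*

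$$\tfrac14M_1^2\max_i ia_i^2\le\sup_n n\mathfrak R_n\le M_1^2\max_i ia_i^2 .$$

*Proof.* For the upper bound in (4), use forward differences along $e_i$ for $i\le\min(n-1,d_0)$, and let $h\to0$. The lower bound is proved in Appendix A. Taking $n=\lceil m/2\rceil$ in it completes the second claim. □

For independent variables, $\max_i ia_i^2=d$. Hence no bound of the form $K/n$ with $K=o(d)$ can hold uniformly over the class and over $n$.

### 3.2. The exact constant for noisy evaluations

Let $\tau>0$ and $n\ge d_0+2$, and let $k$ be the even number in $\{d_0,d_0+1\}$. Define $Ez=\sum_{i\le d_0}z_ie_i$ for $z\in\mathbb R^k$, and consider the unit vectors

$$w_t=\sqrt{2/k}\,\big(\cos(2\pi jt/n),\ \sin(2\pi jt/n)\big)_{j=1}^{k/2},\qquad t=1,\dots,n.$$

Draw a Haar-distributed orthogonal $k\times k$ matrix $O$, evaluate at $y_t=hEOw_t$, and set

$$\widehat g:=G^{-1}E\,\frac{k}{nh}\sum_{t=1}^nY_t\,Ow_t,\qquad h^4=\frac{k(k-1)\tau^2}{4M_2^2n}.\tag{5}$$

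**Theorem 2.** *There is a universal sequence $\delta_m\to0$ such that the following holds under (A1) with $\tau>0$.*

*(i) If $n\ge d_0+2$, then for every $f\in\mathcal H_2$ the estimator (5) satisfies*

$$\mathbb E\|\widehat g-grad(f)\|^2\le4(d_0+2)\,a_1^2\,\frac{M_2\tau}{\sqrt n}.$$

*(ii) If $1\le m\le d_0$ and $40\,mM_2\tau\le M_1^2\sqrt n$, then*

$$\mathfrak R_n\ge(4-\delta_m)\,m\,a_m^2\,\frac{M_2\tau}{\sqrt n}.$$

*Proof.* See Appendix B. □

Some condition on $M_1$ is necessary in (ii), because the output $0$ has error at most $a_1^2M_1^2$.

**Corollary 2.** *Let $d_0\to\infty$, with $n\ge d_0+2$ and $0<40\,d_0M_2\tau\le M_1^2\sqrt n$. Suppose $a_m/a_1\to1$ for some $m$ with $m/d_0\to1$. Then*

$$\mathfrak R_n=(4+o(1))\,a_1^2\,\frac{M_2\tau\,d_0}{\sqrt n}.$$

*In particular, $\mathfrak R_n=(4+o(1))M_2\tau d/\sqrt n$ for independent variables.*

*Proof.* The ratio of the two bounds in Theorem 2 tends to one. □

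Thus the linear, non-adaptive estimator (5) is asymptotically minimax among all estimators, from $d_0+2$ evaluations onwards.

**Remark 1.** *One may instead measure smoothness and error in the norm $(y^TGy)^{1/2}$ of the metric. The substitution $z=G^{1/2}y$ then reduces the problem to $G=I$. In these norms, the constant $4$ is exact for every invertible tensor metric.*

### 3.3. Rates of convergence for an arbitrary tensor metric

When the eigenvalues are spread out, the two bounds of Theorem 2 separate. The right order involves

$$S_m:=\sum_{i\le m}\Big(\frac{a_i^4}{i}\Big)^{1/3},\qquad V_m:=\frac{M_2\tau}{\sqrt n}S_m^{3/2},\qquad \Psi(x):=\min_{0\le m\le x}\big\{M_1^2a_{m+1}^2+V_m\big\},$$

where $m$ ranges over the integers.

**Theorem 3.** *Under (A1) with $\tau>0$, for every $n$, $d$ and $G$,*

$$c\,\Psi(2n)\le\mathfrak R_n\le48\,\Psi(n/6).$$

*In particular, $\mathfrak R_n$ is within universal constant factors of $\Psi(d_0)$ when $n\ge6d_0$.*

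*Proof.* See Appendix C. □

For example, take $a_i=i^{-1/2}$ for $i\le d$, with $n\ge6d$ and $M_1$ large. The error is then of order $M_2\tau(\log d)^{3/2}/\sqrt n$.

### 3.4. Links to other works

Random selection of singular directions, which is the case $\lambda=1$ of (3), goes back to Novak's study of optimal linear randomized methods [14]. Theorem 1 concerns the error relative to $\|\nabla f(0)\|^2$. For that criterion it is exact among all estimators, and for every $\lambda\ge1$.

The estimator (5) is a randomly rotated spherical design (compare [7]). Its analysis uses the spherical Poincaré inequality, as in [5, 11]. The main new content of Theorem 2 is the matching lower bound. The closest earlier exact result is that of Lam, Li and Zhang [8], for a pointwise third-order class. They find the exact risk among linear estimators in dimension one, and in higher dimensions under a sign restriction on the weights. Among all estimators, their bounds differ by a power of the dimension.

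Corollary 2 is an analogue of Pinsker's theorem [15], with the added difficulty that the design may be adaptive. Its proof uses a conditional form of the van Trees inequality ([16]) and functions glued together in the manner of Wells [17].

Dyadic grouping of eigendirections, and the balancing of information between groups, are due to Hong, Lee and Yu [12]. They treat Hessians that are Lipschitz in the Frobenius norm, and prove optimality as $n\to\infty$. Theorem 3 carries these ideas to $\mathcal H_1\cap\mathcal H_2$, with different hard functions and with bounds valid for every budget, including $n<d$.

## 4. Application to correlated Gaussian inputs

For Gaussian inputs with a common variance and correlation matrix $\Gamma$, the metric is $G=\Gamma^2$ ([1, Section 5.2]).

If all correlations equal $\gamma\in[0,1)$, then $a_1=\dots=a_{d-1}=(1-\gamma)^{-2}$. Under its conditions on $n$ and $M_1$, Corollary 2 gives

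$$\mathfrak R_n=(4+o(1))\frac{M_2\tau d}{(1-\gamma)^4\sqrt n}.$$

In the heat model of [1], $\Gamma$ is a Toeplitz matrix with symbol

$$1+\cos\omega+\tfrac12\cos2\omega+\tfrac14\cos3\omega=\tfrac12+\cos\omega\,(\cos\omega+\tfrac12)^2\in[\tfrac14,\tfrac{11}4].$$

Hence $16/121\le a_i\le16$ for all $i\le d$. By Corollary 1, this metric admits no dimension-free rate over the class.

## 5. Conclusion

For exact evaluations, Equation (2) gives the best possible error coefficient for dependent gradients. Under noise, the minimax constant is $4$ for independent variables and for metrics with an asymptotically flat spectrum, and adaptivity does not lower it. For other spectra we have determined the order of the Euclidean error, but not its constant. That constant, the speed at which $\delta_m$ vanishes, and the constants for smoother classes remain open.

## Appendix A. Proofs of Theorem 1 and Corollary 1

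*Proof of Theorem 1(i).* Write $v=v_\lambda$ and let $\tilde g=\sum_i\tilde g_ie_i$, where $\tilde g_i=(f(he_i)-f(0))/h$. Then $\|\tilde g-\nabla f(0)\|\le\sqrt dM_2h$.

The map $Z\mapsto(\mathbb E\|Z-\mathbb EZ\|^2+\lambda\|\mathbb EZ\|^2)^{1/2}$ is a norm. Consider its square at $Z=\widehat g_\lambda-G^{-1}\tilde g$. If $p_i>0$, then $k_ip_i=a_i-v/(\lambda a_i)$ and $k_i(1-p_i)=v/a_i$, so coordinate $i$ contributes

$$\tilde g_i^2\big[k_i^2p_i(1-p_i)+\lambda(a_i-k_ip_i)^2\big]=v\tilde g_i^2 .$$

If $p_i=0$, it contributes $\lambda a_i^2\tilde g_i^2\le v\tilde g_i^2$. By the triangle inequality,

$$\mathcal E_\lambda^{1/2}\le\sqrt v\,\|\tilde g\|+\sqrt\lambda\,a_1\sqrt d\,M_2h .$$

The claim follows because $v\le\lambda a_1^2$. □

**Lemma 1.** *Let $m\ge n$, and let $\xi\in\mathbb R^m$ be rotation invariant with $\mathbb E\|\xi\|^2=m$. Let $T$ be a $d\times m$ matrix, and let $b$ be uniform on $[-B,B]$ and independent of $\xi$. Every estimator $\widehat\xi$ using $n$ exact evaluations of $f(y)=b+\langle T\xi,y\rangle$ satisfies*

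$$\liminf_{B\to\infty}\mathbb E\|\widehat\xi-\xi\|^2\ge m-n+1 .$$

*Proof.* First let $\xi$ be uniform on a sphere and observed through $n-1$ adaptive linear measurements. We may take their directions orthonormal, replacing redundant measurements by new ones. By induction, given $j$ answers, the unobserved component is uniform on a centered sphere in a space of dimension $m-j$. The next answer removes on average the fraction $1/(m-j)$ of its squared norm. Every estimate therefore has MSE at least $\|\xi\|^2(m-n+1)/m$.

Now condition on $\|\xi\|$ and on the internal randomness, which fixes $y_1$. For $K<B$, let $\mathcal A_K$ be the event $\|T\|_{\rm op}\|\xi\|\|y_1\|\le K$. On this event, substitute $b'=b+\langle T\xi,y_1\rangle$ and keep only $|b'|\le B-K$. For fixed $b'$, the answers $b'+\langle T\xi,y_t-y_1\rangle$ amount to $n-1$ adaptive linear measurements. Thus

$$\mathbb E\|\widehat\xi-\xi\|^2\ge\Big(1-\frac KB\Big)\frac{m-n+1}{m}\,\mathbb E\big[\|\xi\|^2\mathbf 1_{\mathcal A_K}\big].$$

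Let $B\to\infty$ and then $K\to\infty$. □

*Proof of Theorem 1(ii).* Let $m$ be the number of positive $p_i$. Since each $p_i<1$, we have $m\ge n$. For $i\le m$ put $z_i=a_i/k_i$, so that

$$1-p_i=\frac{v_\lambda z_i}{a_i^2},\qquad 1-z_i=\Big(1-\frac1\lambda\Big)\frac{v_\lambda z_i}{a_i^2}.$$

Apply Lemma 1 with $\xi$ standard Gaussian, $T\xi=t\sum_{i\le m}(z_i\xi_i/a_i)e_i$ and $\widehat\xi_i=\langle\widehat g,e_i\rangle/t$, where $t>0$. Let $\mu_i=\mathbb E[\widehat\xi_i\mid f]$. The inequality $(x+y)^2\le\lambda x^2+y^2/(1-1/\lambda)$ gives

$$(\mu_i-\xi_i)^2\le\lambda(\mu_i-z_i\xi_i)^2+\frac{v_\lambda z_i(1-z_i)}{a_i^2}\xi_i^2 .$$

This also holds for $\lambda=1$, when $z_i=1$. Add the conditional variances, sum over $i$ and take expectations. As $m-n+1=\sum_{i\le m}(1-p_i)$, we obtain

$$\liminf_{B\to\infty}\frac{\mathbb E\,\mathcal E_\lambda(\widehat g,f)}{t^2}\ge\sum_{i\le m}\frac{v_\lambda z_i-v_\lambda z_i(1-z_i)}{a_i^2}=v_\lambda\sum_{i\le m}\frac{z_i^2}{a_i^2}.$$

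By hypothesis, the left side is at most $v\sum_{i\le m} z_i^2/a_i^2+K/t^2$. Let $t\to\infty$. □

*Proof of the lower bound in (4).* We may assume $m\ge n$. In Lemma 1, take $\xi$ uniform on the sphere of radius $\sqrt m$ and $T\xi=M_1m^{-1/2}\sum_{i\le m}\xi_ie_i$. These functions belong to $\mathcal H_1\cap\mathcal H_2$. With $\widehat\xi_i=\sqrt m\langle\widehat g,e_i\rangle/(M_1a_i)$, the loss of $\widehat g$ is at least $M_1^2a_m^2\|\widehat\xi-\xi\|^2/m$. □

## Appendix B. Proof of Theorem 2

Write $L=2M_2$.

### B.1. The upper bound

As $n>k$, trigonometric orthogonality gives $\sum_tw_t=0$ and $\sum_tw_tw_t^T=(n/k)I$. In particular, $\|\sum_tx_tw_t\|^2\le(n/k)\sum_tx_t^2$ for all reals $x_t$.

Put $\tilde f=f\circ E$ and $\psi(w)=\tilde f(hw)-h\langle\nabla\tilde f(0),w\rangle$, and let $\psi_0$ be the mean of $\psi$ on the unit sphere. On that sphere $\|\nabla\psi\|\le Lh^2$. The Poincaré inequality for the uniform law on the sphere states that $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2/(k-1)$. Moreover,

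$$\frac{k}{nh}\sum_tY_tOw_t-\nabla\tilde f(0)=\frac{k}{nh}\sum_t\big(\psi(Ow_t)-\psi_0+\tau\varepsilon_t\big)Ow_t .$$

Each $Ow_t$ is uniform on the sphere, so the mean square of this vector is at most

$$\frac{k}{k-1}L^2h^2+\frac{k^2\tau^2}{nh^2}=\frac{2L\tau k}{\sqrt n}\sqrt{\frac k{k-1}}\le\frac{4M_2\tau(k+1)}{\sqrt n}.$$

Finally, $G^{-1}E\nabla\tilde f(0)=grad(f)$ and $\|G^{-1}E\|_{\rm op}=a_1$. This proves (i).

### B.2. Reduction of the lower bound

Let $\mathcal F_d$ be the set of functions on $\mathbb R^d$ whose gradient is 1-Lipschitz and has norm at most $\sqrt{20}$.

**Proposition 1.** *Take any sequence $n=n(d)$ and any estimators using $n$ evaluations with noise variance $\tau^2=n/d^2$. Then*

$$\liminf_{d\to\infty}\ \sup_{f\in\mathcal F_d}\mathbb E\|\widehat g-\nabla f(0)\|^2\ge2 .$$

To deduce (ii), put $h^2=\tau m/(L\sqrt n)$ and consider the functions

$$y\mapsto Lh^2f\big((\langle y,e_i\rangle/h)_{i\le m}\big),\qquad f\in\mathcal F_m.$$

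They lie in $\mathcal H_1\cap\mathcal H_2$, since $20L^2h^2\le M_1^2$. Evaluating one of them amounts to evaluating $f$ with noise variance $n/m^2$. The loss of $\widehat g$ is at least $a_m^2L^2h^2=2ma_m^2M_2\tau/\sqrt n$ times that of the estimate $(\langle\widehat g,e_i\rangle/(a_iLh))_{i\le m}$ of $\nabla f(0)$. Since the sequence $n(d)$ in Proposition 1 is arbitrary, the resulting $\delta_m$ does not depend on $n$.

The hard functions for Proposition 1 depend on two hidden vectors $\theta$ and $\eta$. An adaptive estimator can aim its points at the part of $\theta$ that it has learned. Lemma 3 bounds the useful information of a point as long as this part has squared norm at most $1/3$. The role of $\eta$ is to keep it below $1/3$ for every strategy.

### B.3. The hard functions

Fix

$$\alpha=1.8,\qquad \ell=\alpha/\sqrt2,\qquad R=4.35>\alpha+2\ell,\qquad\beta=\sqrt{6.05}.$$

For $r>0$ and $0\le s\le r$, write $\rho=\sqrt{r^2-s^2}$ and $q=\sqrt{(s-\alpha)^2+\rho^2}$. Define $F(s,r)$ by the following table, which also gives $D=\partial_sF$ at fixed $r$.

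| Region | $F$ | $D$ |
|---|---|---|
| $\Omega_1$: $s\le\rho$ and $s+\rho\le\alpha$ | $s(\alpha-\rho)$ | $\alpha-\rho+s^2/\rho$ |
| $\Omega_2$: $s+\rho\ge\alpha$ and $q\ge\ell$ | $\frac12(2\ell-q)_+^2$ | $\alpha(2\ell/q-1)_+$ |
| $\Omega_3$: the rest | $\frac12(\alpha^2-q^2)$ | $\alpha$ |

The formulas for $F$ agree to first order on the interfaces:

- Those of $\Omega_1$ and $\Omega_3$ differ by $(s-\rho)^2/2$.
- Those of $\Omega_2$ and $\Omega_3$ differ by $(q-\ell)^2$ near their interface.
- Where $\Omega_1$ meets $\Omega_2$, both have value $s^2$ and gradient $(s,-s)$ in the variables $(s,\rho)$.

Extend $D$ so that it is even in $s$ and constant in $s$ for $|s|\ge r$, and extend $F$ by $F(s,r)=\int_0^sD(\sigma,r)\,d\sigma$. Define also

$$\chi(s,r)=\min\Big\{1,\frac{R+\min(|s|/r,\beta)}{r}\Big\},\qquad H(s,r)=\int_0^s\chi(\sigma,r)\,d\sigma,$$

and

$$f_{\theta,\eta}(y)=F(\langle\theta,y\rangle,\|y\|)+H(\langle\eta,y\rangle,\|y\|),\qquad f_{\theta,\eta}(0)=0 .$$

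We have $0\le D\le\alpha$, and $D=0$ for $r\ge R$. Where it is nonzero, $\partial_sD$ equals $3s/\rho+s^3/\rho^3\le4$ on $\Omega_1$ and $2\alpha^2\ell/q^3\le4$ on $\Omega_2$. Consequently, $D$ and $\chi$ are Lipschitz in $s$, with

$$rD\le\alpha R,\qquad r\chi\le R+\beta,\qquad r^2|\partial_sD|\le4R^2,\qquad r^2|\partial_s\chi|\le1.\tag{6}$$

**Lemma 2.** *If $\|\theta\|\le1$ and $\|\eta\|\le\beta$, then $f_{\theta,\eta}\in\mathcal F_d$ and $\nabla f_{\theta,\eta}(0)=\alpha\theta+\eta$.*

*Proof.* Consider the first summand. We may assume $\|\theta\|=1$, by completing $\theta$ to a unit vector of $\mathbb R^{d+1}$ and restricting to $\mathbb R^d$ afterwards. For $s=\langle\theta,y\rangle\ge0$, we then have $\rho=\|y-s\theta\|$ and $q=\|y-\alpha\theta\|$.

The summand is $C^1$ across the interfaces listed above. It is also $C^1$ across $s=0$: the formula on $\Omega_1$ is odd in $s$, and the value and gradient vanish when $s=0$ and $\rho\ge\alpha$. Its gradient tends to $\alpha\theta$ at the origin and has norm at most $\alpha$ everywhere. The nonzero eigenvalues of its Hessian are

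- $\pm1$ and $-s/\rho$ on $\Omega_1$;
- $1$ and $1-2\ell/q$ on the part of $\Omega_2$ where $q<2\ell$;
- $-1$ on $\Omega_3$.

All of them lie in $[-1,1]$.

For the second summand, put $r=\|y\|$, $w=\langle\eta,\bar y\rangle$ and $\eta_\perp=\eta-w\bar y$. It equals

$$\begin{cases}\langle\eta,y\rangle,&r\le R,\\ \langle\eta,y\rangle-\operatorname{sgn}(w)(r-R)^2/2,&R\le r\le R+|w|,\\ Rw+w|w|/2,&r\ge R+|w|.\end{cases}$$

Its partial derivatives in $(w,r)$ are $\min(r,R+|w|)$ and $\operatorname{sgn}(w)(|w|-(r-R)_+)_+$, which are continuous. Since $\nabla w=\eta_\perp/r$, its gradient has norm at most $\beta$.

In the first two cases, the Hessian has norm at most one. In the third, it equals $(R+|w|)\nabla^2w\pm\nabla w\nabla w^T$, where

$$\nabla^2w=-r^{-2}\big(\eta_\perp\bar y^T+\bar y\eta_\perp^T+w(I-\bar y\bar y^T)\big).$$

Take a unit vector whose component orthogonal to $\bar y$ has squared norm $x$. By Cauchy–Schwarz, the quadratic form in parentheses has absolute value at most $\beta\sqrt{4x-3x^2}\le2\beta/\sqrt3$ at that vector. As $\beta/R<0.57$, the Hessian has norm at most

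$$\frac{2\beta}{\sqrt3R}+\frac{\beta^2}{R^2}<1 .$$

The first Hessian vanishes for $r\ge R$ and the second for $r<R$. So $f_{\theta,\eta}$ is $C^1$, with Hessian norm at most one on each of finitely many semialgebraic pieces. Integration along generic segments shows that its gradient is 1-Lipschitz. Finally, $\alpha+\beta<\sqrt{20}$. □

Put $b_+=0.2$ and $b_-=-0.138$.

**Lemma 3.** *Let $r>0$ and $u\ge0$, and suppose $3s^2\le r^2-u^2$ and $s'^2\le\beta^2(r^2-u^2)$. With $D=D(s,r)$ and $\chi=\chi(s',r)$,*

$$u^2(D+b_+\chi)^2\le1,\qquad u^2(D+b_-\chi)^2\le0.478 .$$

*Proof.* First,

$$u\chi\le R\,\frac ur+\beta\sqrt{1-\frac{u^2}{r^2}}\le\sqrt{R^2+\beta^2}<5.$$

Since $5b_+=1$ and $(5b_-)^2=0.4761$, this settles the case $D=0$. It also settles the case $D+b_-\chi\le0$.

It remains to bound $u(D+b\chi)$ from above for $b=b_\pm$ when $D>0$. In that case $r<R$ and $\chi=1$. We may assume $s\ge0$. The hypothesis reads $\rho^2\ge u^2+2s^2$. It implies $s\le\rho$ and

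$$q^2\ge u^2+2s^2+(s-\alpha)^2\ge u^2+\mu^2,\qquad\mu^2:=2\alpha^2/3=2.16>\ell^2 .$$

Hence the point lies in $\Omega_1$ or $\Omega_2$.

On $\Omega_1$, we have $(\rho^2-s^2)^2\ge\rho^2(\rho^2-2s^2)\ge\rho^2u^2$, so $D\le\alpha-u$. Therefore $u(D+b)\le(\alpha+b)^2/4$. This equals $1$ for $b_+$. For $b_-$ it equals $0.831^2$, whose square is below $0.478$.

On $\Omega_2$, put $A=\sqrt2\alpha^2$, $B=(\alpha-b)\mu$ and $u=\mu\tan\varphi$. Then

$$u(D+b)\le A\sin\varphi-B\tan\varphi\le(A^{2/3}-B^{2/3})^{3/2},$$

the maximum being reached at $\cos^3\varphi=B/A$. Here $A^2=20.9952<2.76^3$. For $b_+$ we have $B^2=5.5296>1.76^3$, so the bound is below $1$. For $b_-$ we have $B^2>8$, so the square of the bound is below $0.76^3<0.478$. □

### B.4. A conditional information inequality

Let $d'=d+d^{2/3}$, let $\theta,\zeta$ be independent $\mathcal N(0,I/d')$ vectors, and put $\eta=b_+\theta+\sqrt6\,\zeta$. Run the estimator on $f_{\theta,\eta}$. As $d\to\infty$, we have $\|\theta\|^2\to1$ and $\|\eta\|^2\to6.04$ in $L^1$. By Chebyshev's inequality,

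$$\mathbb P(\|\theta\|\le1,\ \|\eta\|\le\beta)\to1.\tag{7}$$

We write $o_P(1)$ for terms tending to zero in probability.

Fix $J=10^5$. We may assume that $J$ divides $n$. Indeed, each evaluation can be simulated by averaging $J$ evaluations of variance $J\tau^2$, and this preserves the relation $\tau^2=n/d^2$.

Let $n_j=jn/J$ and $Q_j=n^{-1}\sum_{t\le n_j}\bar y_t\bar y_t^T$. Let $P_j$ be the orthogonal projection onto the span of all eigenvectors of $Q_1,\dots,Q_j$ with eigenvalue above $d^{-1/2}$, and put $\Pi_j=I-P_j$. The projections $\Pi_j$ decrease with $j$. Since $\operatorname{tr}Q_j\le1$,

$$\operatorname{rank}P_j\le J\sqrt d,\qquad \frac1n\sum_{t\le n_j}\langle\Pi_jx,\bar y_t\rangle^2\le\frac{\|x\|^2}{\sqrt d}\quad\text{for all }x\in\mathbb R^d.\tag{8}$$

Let $\mathcal G_j$ be the $\sigma$-field generated by the internal randomness, $Y_1,\dots,Y_{n_j}$, $P_j\theta$ and $P_j\eta$. With $D_t=D(\langle\theta,y_t\rangle,\|y_t\|)$ and $\chi_t=\chi(\langle\eta,y_t\rangle,\|y_t\|)$, define

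$$Z_j(b)=\frac1n\sum_{t\le n_j}\|\Pi_jy_t\|^2(D_t+b\chi_t)^2,\qquad Z_0(b)=0 .$$

Terms with $y_t=0$ are zero. By (6), each summand is at most $100$ for $b=b_\pm$. Thus

$$0\le Z_j(b)\le100,\qquad Z_j(b)\le Z_{j-1}(b)+0.001.\tag{9}$$

**Lemma 4.** *Fix $1\le j\le J$, $b\in\{b_+,b_-\}$ and $z\ge0$, and suppose $Z_j(b)\le z+o_P(1)$. For fixed reals $\gamma_1,\gamma_2$ and any $\mathcal G_j$-measurable vector $T$,*

$$\mathbb E\big[\|\Pi_j(\gamma_1\theta+\gamma_2\eta-T)\|^2\,\big|\,\mathcal G_j\big]\ge\frac{(\gamma_1+b\gamma_2)^2}{1+(b-b_+)^2/6+z}-o_P(1).$$

*Proof.* The points $y_1,\dots,y_{n_j}$ and the projection $P_j$ are functions of the internal randomness and the answers. Given $\mathcal G_j$, the pair $(\theta,\eta)$ therefore has a density on the affine subspace fixed by $(P_j\theta,P_j\eta)$. This density is proportional to $e^{-U}$, where

$$U=\frac{d'}2\Big(\|\theta\|^2+\frac{\|\eta-b_+\theta\|^2}{6}\Big)+\frac1{2\tau^2}\sum_{t\le n_j}\big(Y_t-f_{\theta,\eta}(y_t)\big)^2 .$$

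Let $x_1,\dots,x_k$ be an orthonormal basis of the range of $\Pi_j$, and let $\partial_i$ be the derivative in the direction $(x_i,bx_i)$.

By (6), $\nabla U$ is locally Lipschitz, and the first two derivatives of $U$ grow at most polynomially. The density has Gaussian tails. So the integration by parts formula $\mathbb E[\phi\,\partial_iU\mid\mathcal G_j]=\mathbb E[\partial_i\phi\mid\mathcal G_j]$ applies to $\phi=\langle x_i,\gamma_1\theta+\gamma_2\eta-T\rangle$ and to $\phi=\partial_iU$. Summing over $i$ and using Cauchy–Schwarz gives

$$k^2(\gamma_1+b\gamma_2)^2\le\mathbb E\big[\|\Pi_j(\gamma_1\theta+\gamma_2\eta-T)\|^2\,\big|\,\mathcal G_j\big]\ \mathbb E\Big[\sum_i\partial_i^2U\,\Big|\,\mathcal G_j\Big].\tag{10}$$

Since $\tau^{-2}=d^2/n$, differentiation yields

$$\sum_i\partial_i^2U=kd'\Big(1+\frac{(b-b_+)^2}6\Big)+d^2Z_j(b)-\frac{\operatorname{tr}(\Pi_jW)}\tau,$$

where

$$W=\sum_{t\le n_j}\varepsilon_t\,(\partial_sD_t+b^2\partial_s\chi_t)\,y_ty_t^T .$$

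We use right derivatives at the break points.

The matrix multiplying $\varepsilon_t$ is determined by $\theta$, $\eta$, the internal randomness and $\varepsilon_1,\dots,\varepsilon_{t-1}$. By (6), its Frobenius norm is at most $C$. Hence $\mathbb E\|W\|_F^2\le Cn$. The bound $|\operatorname{tr}(\Pi_jW)|\le\sqrt d\,\|W\|_F$ holds for every projection, so

$$\mathbb E|\operatorname{tr}(\Pi_jW)|/\tau\le Cd^{3/2}=o(d^2).$$

As $Z_j(b)$ is bounded, the hypothesis implies $\mathbb E[Z_j(b)\mid\mathcal G_j]\le z+o_P(1)$. Finally, $k/d\to1$ by (8), and $d'/d\to1$. Dividing (10) by $d^2$ proves the lemma. □

### B.5. Proof of Proposition 1

We show by induction on $j\le J$ that

$$Z_j(b_-)\le0.478+o_P(1),\qquad Z_j(b_+)\le1+o_P(1).\tag{11}$$

This is trivial for $j=0$. If it holds for $j-1$, then (9) gives $Z_j(b_-)\le0.479+o_P(1)$. Note that $(b_--b_+)^2/6<0.02$. Lemma 4 with $b=b_-$, $(\gamma_1,\gamma_2)=(1,0)$ and $T=0$ yields

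$$\|P_j\theta\|^2=\mathbb E\big[\|\theta\|^2-\|\Pi_j\theta\|^2\,\big|\,\mathcal G_j\big]\le1-\frac1{1.499}+o_P(1).$$

The constant on the right is strictly below $1/3$. So, with probability tending to one, $\|P_j\theta\|^2\le1/3$ and $\|P_j\eta\|\le\beta$.

On that event, Lemma 3 applies for each $t\le n_j$ with $y_t\neq0$ to

$$r=\|y_t\|,\quad u=\|\Pi_jy_t\|,\quad s=\langle P_j\theta,y_t\rangle,\quad s'=\langle P_j\eta,y_t\rangle,$$

because $\|P_jy_t\|^2=r^2-u^2$. This gives the two bounds in (11) when $D_t$ and $\chi_t$ are computed from $(P_j\theta,P_j\eta)$ instead of $(\theta,\eta)$. By (6) and (8), that replacement changes $Z_j(b)$ by at most

$$\frac Cn\sum_{t\le n_j}\big(|\langle\Pi_j\theta,\bar y_t\rangle|+|\langle\Pi_j\eta,\bar y_t\rangle|\big)\le Cd^{-1/4}(\|\theta\|+\|\eta\|)=o_P(1).$$

The induction has a fixed number of steps, so (11) holds for $j=J$.

We may assume $\|\widehat g\|\le\sqrt{20}$, since projection onto that ball does not increase the loss on $\mathcal F_d$. Apply Lemma 4 with $j=J$, $b=b_+$, $z=1$, $(\gamma_1,\gamma_2)=(\alpha,1)$ and $T=\widehat g$. As $\alpha+b_+=2$,

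$$\liminf_{d\to\infty}\mathbb E\|\widehat g-(\alpha\theta+\eta)\|^2\ge\frac{2^2}{1+1}=2 .$$

The fourth moment of $\|\alpha\theta+\eta\|$ is bounded, so the complement of the event in (7) contributes $o(1)$ to this expectation. On the event itself, Lemma 2 gives $f_{\theta,\eta}\in\mathcal F_d$ and $\nabla f_{\theta,\eta}(0)=\alpha\theta+\eta$. The worst-case risk over $\mathcal F_d$ is therefore at least $2-o(1)$. □

## Appendix C. Proof of Theorem 3

*Upper bound.* The output $0$ handles $m=0$. For $1\le m\le n/6$, split $\{1,\dots,m\}$ into the blocks $I_j=\{i\le m:2^j\le i<2^{j+1}\}$. Put

$$x_j=(2^ja_{2^j}^2)^{2/3},\qquad X=\sum_{2^j\le m}x_j .$$

The terms of $S_m$ are nonincreasing, and $x_j$ is $2^j$ times the term of index $2^j$. Hence $X\le2S_m$.

Give block $j$ a budget of $n_j=|I_j|+2+\lfloor nx_j/(2X)\rfloor$ evaluations. The total is at most $3m+n/2\le n$, and $n_j\ge nx_j/(2X)$. Apply Theorem 2(i) on the span of each block, and estimate the remaining coordinates by zero. The MSE is at most

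$$M_1^2a_{m+1}^2+\sum_j\frac{12M_2\tau x_j^{3/2}}{\sqrt{n_j}}\le M_1^2a_{m+1}^2+\frac{12\sqrt2M_2\tau X^{3/2}}{\sqrt n}\le M_1^2a_{m+1}^2+48V_m .$$

*Lower bound.* We first show that, for $1\le m\le d_0$,

$$V_m\le M_1^2a_m^2\quad\Longrightarrow\quad\mathfrak R_n\ge cV_m.\tag{12}$$

Let $\kappa\in(0,1/2]$ be a small universal constant. For $i\le m$, set

$$h^4=\frac{\tau^2S_m}{nM_2^2},\qquad h_i=h\Big(\frac i{a_i}\Big)^{1/3},\qquad \nu_i^2=\frac{\kappa M_2^2h^2}{(ia_i^2)^{1/3}} .$$

The $h_i$ are increasing. Direct calculation, with $\sum_{l\le i}l^{-1/3}\le\frac32i^{2/3}$, gives

$$\sum_{i\le m}a_i^2\nu_i^2=\kappa V_m,\qquad\sum_{l\le i}\nu_l^2\le\tfrac32\kappa M_2^2h_i^2,\qquad a_i^2\nu_i^4h_i^2=\frac{\kappa^2\tau^2V_m}n.\tag{13}$$

Fix a smooth $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\omega\in\{-1,1\}^m$, define

$$f_\omega(y)=\langle b(\|y\|),y\rangle,\qquad b(r)=\sum_{i\le m}\omega_i\nu_i\,\phi(r/h_i)\,e_i .$$

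Only indices with $r\le h_i\le2r$ contribute to $b'(r)$ and $b''(r)$. By (13) and the hypothesis of (12),

$$\|\nabla^2f_\omega\|_{\rm op}\le3\|b'\|+r\|b''\|\le C\sqrt\kappa M_2,$$

$$\|\nabla f_\omega\|\le\|b\|+r\|b'\|\le C\Big(\sum_i\nu_i^2\Big)^{1/2}\le C\sqrt\kappa M_1 .$$

So $f_\omega\in\mathcal H_1\cap\mathcal H_2$ for small $\kappa$, and $grad(f_\omega)=\sum_i\omega_ia_i\nu_ie_i$.

We now use Assouad's method ([18, Chapter 2]). Let $P$ and $P'$ be the laws of the observations under two sign vectors differing only at $i$. For any statistic $T$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives

$$\tfrac12\big[\mathbb E_P(T-\omega_i)^2+\mathbb E_{P'}(T+\omega_i)^2\big]\ge1-\mathrm{TV}(P,P')\ge\tfrac12-\tfrac14\mathrm{KL}(P,P').$$

By the chain rule for the Kullback–Leibler divergence,

$$\mathrm{KL}(P,P')\le\frac{2\nu_i^2h_i^2}{\tau^2}\,\mathbb E_P\sum_{t\le n}\langle\bar y_t,e_i\rangle^2 .$$

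Take $T=\langle\widehat g,e_i\rangle/(a_i\nu_i)$, multiply by $a_i^2\nu_i^2$, sum over $i$ and average over $\omega$. Since $\sum_i\langle\bar y_t,e_i\rangle^2\le1$, (13) yields $\mathfrak R_n\ge(\kappa-\kappa^2)V_m/2$. This proves (12).

Let $m$ be the largest index in $\{1,\dots,\min(2n,d_0)\}$ with $V_m\le M_1^2a_m^2$. By (12), it remains to show that $M_1^2a_{m+1}^2\le C\mathfrak R_n$.

- If $m<\min(2n,d_0)$, then $M_1^2a_{m+1}^2<V_{m+1}\le3V_m$, because $S_{m+1}\le2S_m$.
- If $m=d_0$, then $a_{m+1}=0$.
- If $m=2n$, then $M_1^2a_{m+1}^2\le2\mathfrak R_n$ by (4) and monotonicity in $\tau$.

If there is no such index, decrease $\tau$ until $V_1=M_1^2a_1^2$. Then (12) and monotonicity give $\mathfrak R_n\ge cM_1^2a_1^2\ge c\Psi(2n)$. □
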